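# A Direct Proof of Certified Adversarial Robustness for Randomized α-Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify a regression model with unbounded outputs if its noisy predictions are combined by an α-trimmed mean. Miri Rekavandi, Farokhi, Ohrimenko and Rubinstein established such a certificate for every sample size and every $\ell_p$ attack with $p\ge2$. Their proof passes through three intermediate certificates and rests on the Neyman–Pearson bound for Gaussians and the binomial–beta identity. In this paper, we obtain the same radius from one chain of inequalities, one integral and a pigeonhole observation. The proof quotes no robustness or hypothesis-testing result, solves no optimization problem and contains no binomial sum. Its ingredients are classical, and the contribution is the shorter route through them. Closed-form examples show that the radius is optimal and settle how the statement must be read.

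## 1 Introduction

Small input perturbations can change the predictions of an otherwise accurate deep network [16]. Certified robustness answers this threat with guarantees that cover every perturbation of a given size, and Randomized Smoothing (RS) provides such guarantees from model evaluations alone [9, 5]. In regression, averaging the noisy evaluations is unsafe, because a single outlier can move the average arbitrarily far. Miri Rekavandi et al. [12] therefore discard the extreme evaluations first. Their main result, Theorem 3 of [12], gives an explicit certified radius for the resulting predictor.

In this paper, we give a short, self-contained proof of that theorem. Two choices make it short. First, the target probability determines in advance the one linear combination of Gaussian densities that we need, so there is no worst-case model or multiplier to search for. Second, the beta function in the radius is the distribution function of a uniform order statistic, so the argument need not pass through the binomial distribution. The complete proof is in Appendix A, and Section 5 credits the origin of each step.

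## 2 Preliminaries

The base regressor is a measurable, possibly randomized map $\mathbf f_\theta:\mathbb R^d\to\mathbb R^t$. If it is randomized, each evaluation uses fresh randomness. We write $\varphi$ for the standard Gaussian density on $\mathbb R^d$ and $\Phi$ for the univariate standard Gaussian CDF, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(1)=\infty$. The smoothing noise is $\mathbf e\sim\mathcal N(\mathbf 0,\sigma^2\mathbf I)$ with $\sigma>0$. The set $\{1,\dots,t\}$ is written $[\![t]\!]$, and $[\cdot]$ denotes the nearest integer.

Given a reference output $\mathbf y$, a dissimilarity $\mathrm{diss}_y$ and tolerances $\epsilon_{y_i}$, the *accepted region* of the $i$-th output is

$$A_i=\{w\in\mathbb R:\ \mathrm{diss}_y(w,\mathbf y_i)\le\epsilon_{y_i}\}.$$

As in [12, Section 3.3], each $A_i$ is assumed convex, that is, an interval.

**Threat model.** The attacker knows the model and the defense, and replaces the input $\mathbf x$ by $\mathbf x+\boldsymbol\delta$ with $\|\boldsymbol\delta\|_p\le\epsilon_x$. The defender then draws its noise and queries $\mathbf f_\theta$ as a black box.

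**Randomized smoothing.** RS aggregates predictions made at noisy copies of the input. For a binary classifier that returns a given class with probability at least $\underline{p_A}>1/2$ under noise, Cohen et al. [5] certify the $\ell_2$ radius $\sigma\Phi^{-1}(\underline{p_A})$. The radius below has a similar form, but we do not use their result.

## 3 Method

### 3.1 Certificates for Regression

We use the notion of robustness adopted in [12].

**Definition 1.** *(Probabilistic Robustness Certificate) [13]. A randomized regressor $\mathbf g$ is certified at $(\mathbf x,\mathbf y)$ with probability $P$ and $\ell_p$ radius $\epsilon_x$ if*

$$\min_{i\in[\![t]\!]}\mathbb P\{\mathbf g(\mathbf x+\boldsymbol\delta)_i\in A_i\}\ge P\qquad\text{whenever }\|\boldsymbol\delta\|_p\le\epsilon_x. \tag{1}$$

### 3.2 Smoothing by α-Trimming

Let $n\ge1$, $0\le\alpha<1/2$ and $k=[\alpha n]$. Evaluate $\mathbf f_\theta$ at $n$ independent noisy copies of an input $\mathbf x'$, and sort the $i$-th entries of the results as $Y_{(1)}\le\dots\le Y_{(n)}$. The α-trimming filter [3, 12] returns

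$$\mathbf g_\alpha(\mathbf x')_i=\frac1{n-2k}\sum_{j=k+1}^{n-k}Y_{(j)}. \tag{2}$$

This is defined exactly when $2k<n$, which we assume throughout. The radius involves the regularized incomplete beta function

$$I_{n,\alpha}(s)=I_s(n-k,k+1)=\frac{\int_0^s v^{n-k-1}(1-v)^k\,dv}{\int_0^1 v^{n-k-1}(1-v)^k\,dv}. \tag{3}$$

The integrand is positive on $(0,1)$, so $I_{n,\alpha}$ is an increasing bijection of $[0,1]$.

### 3.3 Certification Against $\ell_p$ Attack

We now state the main theorem of [12] (proof in Appendix A).

**Theorem 1.** *(Certification of $\mathbf g_\alpha$ Against $\ell_p$ Attack) [12, Theorem 3]. Let $2\le p\le\infty$ and $P\in[0,1]$. Suppose that*

$$\mathbb P\{\mathbf f_\theta(\mathbf x+\mathbf e)_i\in A_i\}\ \ge\ \underline{p_{A_i}}\ \ge\ I_{n,\alpha}^{-1}(P)\qquad\forall i\in[\![t]\!]. \tag{4}$$

*Then $\mathbf g_\alpha$ is certified at $(\mathbf x,\mathbf y)$ with probability $P$ and $\ell_p$ radius*

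$$\epsilon_x=\min_{i\in[\![t]\!]}\frac{\sigma}{d^{\frac12-\frac1p}}\Big(\Phi^{-1}(\underline{p_{A_i}})-\Phi^{-1}\big(I_{n,\alpha}^{-1}(P)\big)\Big). \tag{5}$$

For $P\in\{0,1\}$ the proof covers every $\boldsymbol\delta$, so it does not matter how an expression $\infty-\infty$ in (5) is interpreted.

Let $q=I_{n,\alpha}^{-1}(P)$, and let $s$ be the probability that one noisy evaluation at the attacked point is accepted. The table compares the two proofs.

| Task | Proof in [12] | Proof in Appendix A |
|---|---|---|
| Show $s\ge q$ | Import the $\ell_2$ certificate of [13], a form of the Neyman–Pearson bound of [5]. Derive an $\ell_p$ certificate by the generalized Hölder inequality. | Jensen's inequality and the single chain (8). |
| Bound the chance of at most $k$ rejections | Condition on their number, take $q$ as the worst success rate, split a binomial sum and quote the binomial–beta identity. | One integral, which is the definition (3). |
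| Locate the trimmed mean | List three arrangements of the rejected samples and identify the worst. | The mean lies between two accepted samples. |

The first task cannot be dropped from any proof, since for $n=1$ the theorem is exactly the assertion $s\ge q$.

The statement in [12] describes the accepted region as the product $A=\prod_iA_i$. Its probability must be understood coordinatewise, as in (1) and as in the proof given there, because the joint reading is false (Section 4). A joint hypothesis does yield a joint conclusion, as in the one-cluster case of [8].

**Corollary 1.** *(Joint Certification). Suppose $\mathbb P\{\mathbf f_\theta(\mathbf x+\mathbf e)\in A\}\ge\underline{p_A}\ge I_{n,\alpha}^{-1}(P)$, and define $\epsilon_x$ by (5) with $\underline{p_A}$ in place of each $\underline{p_{A_i}}$. Then $\mathbb P\{\mathbf g_\alpha(\mathbf x+\boldsymbol\delta)\in A\}\ge P$ whenever $\|\boldsymbol\delta\|_p\le\epsilon_x$.*

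*Proof.* In Appendix A, call an evaluation accepted when the whole vector lies in $A$. Steps 1 and 2 do not depend on what acceptance means. When at most $k$ evaluations are rejected, Step 3 applies to every coordinate. □

## 4 Examples

The following examples mark the limits of Theorem 1. They are computed exactly and are not used in its proof.

**The radius is optimal.** We adapt the half-space example of [5]. Let $t=1$, $A_1=[-1,1]$ and $0<q\le\underline{p_{A_1}}<1$. Put $a=\Phi^{-1}(\underline{p_{A_1}})$ and $\mathbf u=d^{-1/2}(1,\dots,1)$, and define

$$\mathbf f_\theta(\mathbf z)=2n\cdot\mathbf 1\{\langle\mathbf u,\mathbf z-\mathbf x\rangle>\sigma a\}.$$

Then (4) holds. For $\boldsymbol\delta=\sigma r\mathbf u$ with $r\geq 0$, each evaluation is accepted with probability $\Phi(a-r)$. If more than $k$ evaluations are rejected, one of them survives trimming, and (2) is at least $2$. By Steps 2 and 3 of Appendix A, the smoothed prediction is therefore accepted with probability exactly $I_{n,\alpha}(\Phi(a-r))$. This is below $P$ as soon as $\|\boldsymbol\delta\|_p=\sigma r\,d^{\frac1p-\frac12}$ exceeds (5).

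**The guarantee is coordinatewise.** Let $d=n=\sigma=1$, $t=2$, $\alpha=0$, $\mathbf x=0$ and $A_1=A_2=[-\frac12,\frac12]$. With $c=\Phi^{-1}(0.9)$, take $\mathbf f_\theta(z)=(\mathbf 1\{z>c\},\mathbf 1\{z<-c\})$. Hypothesis (4) holds with $\underline{p_{A_i}}=0.9$ and $P=0.85$. Yet both outputs are accepted together with probability only $0.8$, even at $\boldsymbol\delta=0$.

**Convexity is needed.** Let $d=t=1$, $n=2$, $\alpha=0$, $\mathbf x=0$ and $\mathbf f_\theta(z)=\operatorname{sign}z$, and take the nonconvex region $A_1=\{-1,1\}$. Each evaluation is accepted almost surely, so (4) holds for every $P$ with $\underline{p_{A_1}}=1$. The mean of two evaluations is accepted with probability only $1/2$.

## 5 Related Work

Theorem 1 is due to [12], which builds on the certificate for base regressors in [13]. The closest later proof known to us is by Figueiredo et al. [8], whose theorem on clustered smoothing contains the bound of [12] as a special case. They invoke the Neyman–Pearson bound of [5], count the samples on each side of the accepted region, and work with binomial sums.

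The inequality $s\ge q$ is the Gaussian shift inequality of Li and Kuelbs [11]. Within RS, Cohen et al. [5] derive it from the Neyman–Pearson lemma [14], Salman et al. [15] from a gradient bound, and Levine et al. [10] by reduction to a one-dimensional problem. Our Step 1 is the comparison behind the Neyman–Pearson lemma, written in its dual form. That form appears in [7, 17], and the same Gaussian integral appears in differential privacy [1]. The nearest version is that of Zhang et al. [17], who set up a Lagrangian problem and optimize over the multiplier and the perturbation. Here the multiplier is written down from the target $q$, and only one inequality has to be checked.

Step 2 is Bayes's billiard-table argument [2]. Order statistics were used for certified regression by Chiang et al. [4], through binomial sums. The observation in Step 3 is familiar from fault-tolerant averaging [6]. We claim none of these ideas as new. Compared with [12, 8], our proof removes the intermediate certificates and the binomial calculations, and it proves the Gaussian bound that they import.

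## 6 Conclusion

In this paper, we proved the α-smoothing certificate directly, for all sample sizes, all $2\le p\le\infty$, and randomized regressors with unbounded outputs. The noise distribution enters only in Step 1 and the filter only in Step 3. The same proof therefore certifies any aggregation rule whose value lies between $Y_{(k+1)}$ and $Y_{(n-k)}$, including the median and the Winsorized mean.

**Broader Impact.** A short proof makes a safety guarantee easier to audit. Users of multivariate models should note the difference between the guarantees of Theorem 1 and Corollary 1.

## References

[1] Balle, B., Wang, Y.X.: Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In: International Conference on Machine Learning (2018)

[2] Bayes, T.: An essay towards solving a problem in the doctrine of chances. Philosophical Transactions of the Royal Society **53**, 370–418 (1763)

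[3] Bednar, J., Watt, T.: Alpha-trimmed means and their relationship to median filters. IEEE Transactions on Acoustics, Speech, and Signal Processing **32**(1), 145–153 (1984)

[4] Chiang, P.y., Curry, M., Abdelkader, A., Kumar, A., Dickerson, J., Goldstein, T.: Detection as regression: Certified object detection with median smoothing. Advances in Neural Information Processing Systems **33** (2020)

[5] Cohen, J., Rosenfeld, E., Kolter, Z.: Certified adversarial robustness via randomized smoothing. In: International Conference on Machine Learning, pp. 1310–1320 (2019)

[6] Dolev, D., Lynch, N.A., Pinter, S.S., Stark, E.W., Weihl, W.E.: Reaching approximate agreement in the presence of faults. Journal of the ACM **33**(3), 499–516 (1986)

[7] Dvijotham, K., et al.: A framework for robustness certification of smoothed classifiers using f-divergences. In: International Conference on Learning Representations (2020)

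[8] Figueiredo, E., Mathiesen, F., Schumann, J., Kober, J., Zgonnikov, A., Laurenti, L.: Clustered randomized smoothing for stochastic prediction functions. arXiv:2608.12037 (2026)

[9] Lecuyer, M., Atlidakis, V., Geambasu, R., Hsu, D., Jana, S.: Certified robustness to adversarial examples with differential privacy. In: IEEE Symposium on Security and Privacy, pp. 656–672 (2019)

[10] Levine, A., Kumar, A., Goldstein, T., Feizi, S.: Tight second-order certificates for randomized smoothing. arXiv:2010.10549 (2020)

[11] Li, W.V., Kuelbs, J.: Some shift inequalities for Gaussian measures. In: High Dimensional Probability, pp. 233–243. Birkhäuser (1998)

[12] Miri Rekavandi, A., Farokhi, F., Ohrimenko, O., Rubinstein, B.I.P.: Certified adversarial robustness via randomized α-smoothing for regression models. Advances in Neural Information Processing Systems **37** (2024)

[13] Miri Rekavandi, A., Ohrimenko, O., Rubinstein, B.I.P.: RS-Reg: Probabilistic and robust certified regression through randomized smoothing. arXiv:2405.08892 (2024)

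[14] Neyman, J., Pearson, E.S.: On the problem of the most efficient tests of statistical hypotheses. Philosophical Transactions of the Royal Society A **231**, 289–337 (1933)

[15] Salman, H., Li, J., Razenshteyn, I., Zhang, P., Zhang, H., Bubeck, S., Yang, G.: Provably robust deep learning via adversarially trained smoothed classifiers. Advances in Neural Information Processing Systems **32** (2019)

[16] Szegedy, C., Zaremba, W., Sutskever, I., Bruna, J., Erhan, D., Goodfellow, I., Fergus, R.: Intriguing properties of neural networks. In: International Conference on Learning Representations (2014)

[17] Zhang, D., Ye, M., Gong, C., Zhu, Z., Liu, Q.: Black-box certification with randomized smoothing: A functional optimization based framework. Advances in Neural Information Processing Systems **33** (2020)

## A Proof of Certification of $\mathbf g_\alpha$ Against $\ell_p$ Attack

**Theorem 1** (restated). *Let $2\le p\le\infty$, $P\in[0,1]$ and $q=I_{n,\alpha}^{-1}(P)$. Suppose that for every $i\in[\![t]\!]$,*

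$$\mathbb P\{\mathbf f_\theta(\mathbf x+\mathbf e)_i\in A_i\}\ge\underline{p_{A_i}}\ge q\qquad\text{and}\qquad d^{\frac12-\frac1p}\|\boldsymbol\delta\|_p\le\sigma\big(\Phi^{-1}(\underline{p_{A_i}})-\Phi^{-1}(q)\big).$$

*Then $\mathbb P\{\mathbf g_\alpha(\mathbf x+\boldsymbol\delta)_i\in A_i\}\ge P$ for every $i\in[\![t]\!]$.*

*Proof.* Fix $i$. Call an evaluation *accepted* if its $i$-th entry lies in $A_i$, and *rejected* otherwise. Write $\boldsymbol\delta=\sigma r\mathbf u$ with $r\ge0$ and $\|\mathbf u\|_2=1$. Let $h(\mathbf z)\in[0,1]$ be the probability that $\mathbf f_\theta(\mathbf x+\boldsymbol\delta+\sigma\mathbf z)$ is accepted. The acceptance probabilities under noise at $\mathbf x+\boldsymbol\delta$ and at $\mathbf x$ are, respectively,

$$s:=\int h(\mathbf z)\varphi(\mathbf z)\,d\mathbf z\qquad\text{and}\qquad\int h(\mathbf z)\varphi(\mathbf z+r\mathbf u)\,d\mathbf z\ \ge\ \underline{p_{A_i}}. \tag{6}$$

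**Step 1: $s\ge q$.** This is clear if $q=0$. If $q=1$, then (6) forces $h=1$ almost everywhere, so $s=1$. Otherwise put $b=\Phi^{-1}(q)$. We have $\|\boldsymbol\delta\|_2\le d^{\frac12-\frac1p}\|\boldsymbol\delta\|_p$, by Jensen's inequality for $w\mapsto w^{p/2}$, or trivially if $p=\infty$. The hypothesis on $\boldsymbol\delta$ thus gives $\Phi(b+r)\le\underline{p_{A_i}}$.

With $\lambda=e^{-rb-r^2/2}$, the function

$$D(\mathbf z):=\varphi(\mathbf z+r\mathbf u)-\lambda\varphi(\mathbf z)=\lambda\varphi(\mathbf z)\big(e^{r(b-\langle\mathbf u,\mathbf z\rangle)}-1\big) \tag{7}$$

is nonnegative where $\langle\mathbf u,\mathbf z\rangle\le b$ and nonpositive elsewhere. By (6) and $0\le h\le1$,

$$\underline{p_{A_i}}-\lambda s\ \le\ \int hD\ \le\ \int_{\langle\mathbf u,\mathbf z\rangle\le b}D\ =\ \Phi(b+r)-\lambda\Phi(b)\ \le\ \underline{p_{A_i}}-\lambda q. \tag{8}$$

Since $\lambda>0$, it follows that $s\ge q$.

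**Step 2: with probability $I_{n,\alpha}(s)$, at most $k$ of the $n$ evaluations are rejected.** The rejection indicators have the same joint law as $\mathbf 1\{U_j>s\}$, where $U_1,\dots,U_n$ are independent and uniform on $[0,1]$. At most $k$ of the $U_j$ exceed $s$ exactly when the $(k+1)$-th largest is at most $s$. Ignoring ties, which have probability zero, split this event according to which variable is the $(k+1)$-th largest and which $k$ variables lie above it. Integrating over the value $v$ of that variable shows that every piece has probability

$$\int_0^s v^{n-k-1}(1-v)^k\,dv.$$

The number of pieces does not depend on $s$, and their total probability is $1$ at $s=1$. The total is therefore the ratio (3).

**Step 3: in that event, the trimmed mean lies in $A_i$.** Any $k+1$ evaluations then include an accepted one. So $A_i$ contains one of $Y_{(1)},\dots,Y_{(k+1)}$ and one of $Y_{(n-k)},\dots,Y_{(n)}$. The mean (2) lies between these two values, and $A_i$ is an interval.

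Together, the three steps give

$$\mathbb P\{\mathbf g_\alpha(\mathbf x+\boldsymbol\delta)_i\in A_i\}\ \ge\ I_{n,\alpha}(s)\ \ge\ I_{n,\alpha}(q)\ =\ P.\qquad\square$$
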